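\documentclass{autart}
\usepackage{amssymb,amsmath,bm}
\usepackage{algorithm,algorithmicx,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\begin{document}
\begin{frontmatter}
\title{Solving the minimum-time problem for analytic linear systems with subanalytic constraints in logarithmically many convex steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimum-time problem for linear systems with a moving convex target. The semi-analytical algorithm of Buzikov and Mayer converges under normality and strict convexity, but it can need order $1/\varepsilon$ iterations to come within distance $\varepsilon$ of the target, even for analytic data. We present an algorithm that advances time along separating hyperplanes whose normals are polynomials in time. It converges whenever the reachable set and the target move at a known bounded speed. If the dynamics and the motion of the target are analytic, and the control set and the shape of the target are subanalytic, then on a fixed horizon it solves only $O(\log(1/\varepsilon))$ concave maximization problems. This bound needs neither normality nor transversality, and it is uniform over compact analytic families. For semialgebraic sets defined over the rationals, and analytic data supplied through polynomial approximations, the whole computation takes $O(\log^c(1/\varepsilon))$ bit operations, where $c$ does not depend on the dimension. For the same subanalytic families, a single polynomial normal of degree $O(\log^2(1/\varepsilon))$ separates the two sets at all times when their distance is at least $\varepsilon$, and this order is optimal. The implied constants depend on the family and are not explicit.
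\end{abstract}
\end{frontmatter}

\section{Introduction}

The reachable sets of a linear system are convex. Hence a hyperplane can certify that a convex target is not yet reachable, and the classical methods for the minimum-time problem for linear systems (MTPLS) differ mainly in how they move this hyperplane.

The first method is due to \citet{Neustadt1960} and \citet{Eaton1962}. The normal of the hyperplane, called the support vector, follows the adjoint system until separation is lost. This moment is the \emph{boosting time}, and it is maximized over the initial support vector. The second method goes back to \citet{Ho1962} and \citet{Barr1969}. It alternates time boosting with the computation of the distance between the reachable set and the target, for which the algorithms of \citet{Gilbert1966} and \citet{Gilbert1988} are available.

\citet{BM2024} formulated both methods for a moving target and added a semi-analytical algorithm. Its time increment is a lower estimate of the distance divided by a speed limit. Related increments appear in \citet{Mirtich1996} and \citet{Buzikov2024}. The main theorem of \citet{BM2024} assumes a normal plant, a strictly convex target with a differentiable contact function, speed limits for both, and a finite optimal time $T^*$. It states that the algorithm terminates for each accuracy $\varepsilon$ and that the output converges as $\varepsilon\to0$. The number of iterations is not estimated.

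That number is large when the target grazes the reachable set. Section~\ref{sec:ex} gives an analytic family on which the semi-analytical algorithm needs $\Omega(1/\varepsilon)$ iterations and the two classical algorithms need $\Omega(\varepsilon^{-1/2})$. Slowdown of this kind is inherent in certified search that uses only a Lipschitz constant \citep{Bachoc2021}. Newton's method for the distance function is fast, but the guarantee is local and requires a nonzero derivative at the root \citep{Bonifacius2018}. Discretization of the reachable sets has errors of a fixed order in the step \citep{Baier2015}. Exact reachability leads to open decidability questions \citep{Dantam2021}.

Our objective is a global algorithm whose speed does not depend on how the contact occurs. We let the support vector be an arbitrary polynomial in time and find it by concave maximization. The results are the following.
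\begin{enumerate}
\item The algorithm converges under a speed limit alone, without normality, strict convexity or differentiability (Theorem~\ref{thm:main}(a)).
\item For compact analytic families with subanalytic constraints, it makes $O(\log(1/\varepsilon))$ steps on a fixed horizon. With effectively described semialgebraic constraints, it computes the time and a control in $O(\log^c(1/\varepsilon))$ bit operations, where $c$ is an absolute constant (Theorem~\ref{thm:main}(c)). This covers the isotropic rocket benchmark of \citet{BM2024}.
\item For such families, Neustadt's maximization principle extends to moving targets with polynomial support vectors of degree $O(\log^2(1/\varepsilon))$. This order cannot be improved (Theorem~\ref{thm:degree}).
\item If the constraints are as in the bit bound and the motion of the target is only $C^r$, the cost is $\varepsilon^{-1/r}$ up to logarithmic factors. The exponent is optimal for deterministic algorithms (Corollary~\ref{cor:smooth}).
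\end{enumerate}
We know of no earlier bound for the MTPLS with a moving target that is polylogarithmic in $1/\varepsilon$ without a nondegeneracy condition.

Several ingredients come from elsewhere. \citet{Amice2023} certify robot motions by polynomial separating hyperplanes, with the degree chosen by the user. Covers by logarithmically many analytic charts are due to \citet{Yomdin2008} and, for subanalytic families, to \citet{BN2019}. From the latter we also take the use of omitted values to bound algebraic functions. The support function of a reachable set is an integral and in general is not subanalytic. We handle its logarithms by restricting them to bounded ranges, an idea related to the exhaustion argument of \citet{BNZ2024}; see \citet{BCN2026} for recent preparation theorems in this setting. Local polynomials are glued with weights of the type introduced by \citet{Shepard1968}, and the lower bound on the degree rests on \citet{Newman1964}.

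Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:prob} states the problem and the assumptions. Section~\ref{sec:geom} constructs polynomial support vectors. Section~\ref{sec:dist} shows how to estimate the distance on a whole time interval. Section~\ref{sec:alg} contains the algorithm and the main theorem. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} discusses the limitations.

\section{Preliminaries}\label{sec:prel}

States are columns in $\mathcal S=\mathbb R^{n\times1}$ and support vectors are rows in $\mathcal S^*=\mathbb R^{1\times n}$. The Euclidean unit balls are $\mathcal B$ and $\mathcal B^*$. The support function of a compact set $\mathcal M$ is $h_{\mathcal M}(\mathbf p)=\max_{\mathbf s\in\mathcal M}\mathbf p\mathbf s$, and a \emph{contact function} returns a maximizer. Lipschitz continuity of sets refers to the Hausdorff distance. An interval $I$ has length $|I|$ and midpoint $t_I$. A \emph{dyadic interval of level $j$} has the form $[i2^{-j},(i+1)2^{-j}]\subset[0,1]$. The \emph{gaps} of a finite set are the open intervals between its consecutive points.

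\emph{Subanalytic} means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the functions analytic near a compact box, restricted to that box. \emph{Definable} refers to the larger structure $\mathbb R_{\rm an,exp}$. The \emph{size} of a formula or polynomial is its length with rational coefficients in binary and exponents in unary. We use five known facts.

\begin{enumerate}
\item[F1] \citep{DM1994,DM1996} Both structures are o-minimal. Each is closed under first-order definitions and has definable choice. In a definable family of subsets of $\mathbb R$, the number of components is uniformly bounded. In a definable family of functions of one variable, a uniformly bounded number of points cuts the domain into intervals where the function is $C^1$ and monotone. A subanalytic function of $\delta>0$ is $O(\delta^{-C})$ as $\delta\to0$, for some $C$.

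\item[F2] (\citealp{CLR2000}; \citealp[Theorem~1.3]{CM2011}) If $H(x,\tau)$ is bounded and subanalytic, then $\int_0^1H(x,\tau)\,\mathrm d\tau$ is a polynomial in finitely many subanalytic functions of $x$ and logarithms of positive subanalytic functions of $x$.

\item[F3] (\citealp{LR1997}; \citealp[Theorem~2.4]{CM2011}) The domain of finitely many subanalytic functions of $(\lambda,t)$ has a finite subanalytic partition into parts whose fibers in $t$ are either all points or all open intervals. On a part of the second kind there is a subanalytic center $c(\lambda)$, lying outside the fiber, such that each function has the form
\[
a(\lambda)|t-c(\lambda)|^{r}\,U(\phi_1,\dots,\phi_l),\qquad \phi_i=a_i(\lambda)|t-c(\lambda)|^{r_i}.
\]
Here $r,r_i\in\mathbb Q$, the map $\phi$ is bounded, and $U$ is analytic and nonzero near the closure of the image of $\phi$.

\item[F4] \citep{Collins1975,BPR2006} For a fixed number of variables, the following take time polynomial in the size of the input: quantifier elimination, cylindrical decomposition with formulas for the cells, square-free parts and resultants. Real algebraic numbers can be approximated to $k$ digits in time polynomial in their size and $k$.

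\item[F5] \citep[Theorem~4.3.13]{GLS1988} Let a concave function on $\mathbb R^D$ attain its maximum in $[-4,4]^D$, and let an oracle evaluate it at rational points to any requested accuracy. Then a rational point that is $2^{-k}$-optimal can be found in time polynomial in $D$, $k$ and the lengths of the oracle's answers.
\end{enumerate}

A function $f$ on $(a,b)$ is \emph{$K$-regular} if it is $C^\infty$ and
\begin{equation}\label{eq:reg}
\|f^{(k)}(t)\|\le K^k\,k!\,\operatorname{dist}(t,\{a,b\})^{-k},\qquad k=0,1,2,\dots
\end{equation}
The property passes to subintervals.

\begin{lem}\label{lem:suban}
Let $\boldsymbol q_\lambda:[0,1]\to\mathcal B^*$ be a subanalytic family. There are $K\ge1$ and a subanalytic family of sets $Z_\lambda\subset[0,1]$, each containing $0$ and $1$ and having at most $K$ points, such that $\boldsymbol q_\lambda$ is $K$-regular on every gap of $Z_\lambda$.
\end{lem}
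\begin{pf}
Apply F3 to the coordinates of $\boldsymbol q_\lambda$. Let $Z_\lambda$ consist of $0$, $1$, the endpoints of the fibers, and the centers lying in $[0,1]$. For $t$ in a gap we have $|t-c(\lambda)|\ge\operatorname{dist}(t,Z_\lambda)$.

Replacing $t$ by $t+\zeta(t-c(\lambda))$ multiplies the two kinds of powers in F3 by $(1+\zeta)^r$ and $(1+\zeta)^{r_i}$. The closure of the image of $\phi$ is compact. So $|U|$ is bounded below on it, and $U$ has a bounded holomorphic extension to a complex neighborhood of it. Hence there are $\kappa,C>0$, independent of $\lambda$ and $t$, such that each coordinate $f$ extends holomorphically to $|\zeta|\le\kappa$ with modulus at most $C|f(t)|\le C$. Cauchy's estimates give \eqref{eq:reg}.
\end{pf}

\section{Problem formulation}\label{sec:prob}

\subsection{General problem}

Consider the plant
\[
\dot{\boldsymbol s}=\boldsymbol A(t)\boldsymbol s+\boldsymbol u,\qquad \boldsymbol s(0)=\mathbf s_0,\qquad \boldsymbol u(t)\in\mathcal U,
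\]
where $\boldsymbol A$ is locally integrable, $\mathcal U$ is nonempty and compact, and controls are measurable. Let $\boldsymbol\Phi(t,\tau)$ be the transition matrix. The reachable set $\mathcal R(t)$ is convex and compact \citep{Lee1967}. The target $\mathcal G(t)$ is a nonempty convex compact set. Put
\[
\mathcal P(t)=\mathcal G(t)-\mathcal R(t),\qquad \rho(t)=\min_{\mathbf s\in\mathcal P(t)}\|\mathbf s\|,\qquad T^*=\inf\{t\ge0:\rho(t)=0\}.
\]

We work on the horizon $[0,1]$. To \emph{solve the problem with accuracy $\varepsilon$} is to return $t\in[0,1]$ with $t\le T^*$ and $\rho(t)\le\varepsilon$, or to report correctly that $T^*>1$. As in \citet{BM2024}, accuracy is thus measured by the distance to the target. Other horizons are reduced to $[0,1]$ by scaling time. If only $T^*<\infty$ is known, one tries the horizons $1,2,4,\dots$ in turn.

Without loss of generality $\varepsilon\le1/2$ is a power of two. Throughout,
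\[
J=\log_2(8/\varepsilon),\qquad \eta=8^{-J}.
\]

\subsection{Assumptions}

The first restriction is always in force.
\begin{enumerate}
\item[RS] (speed limit) On $[0,1]$ the map $\mathcal P$ is $1$-Lipschitz and $\mathcal P(t)\subset\mathcal B$.
\end{enumerate}
Any known Lipschitz constant gives RS after the state is scaled. In particular, RS follows from the speed limits RP2 and RT4 of \citet{BM2024}.

The second restriction describes a family of problems with a parameter $\theta$ in a compact box $\Theta$. A single problem is a special case.
\begin{enumerate}
\item[RA] (analytic family) The data $\boldsymbol A(\theta,t)$, $\mathbf s_0(\theta)$ and $\boldsymbol g(\theta,t)\in\mathbb R^m$ are analytic near $\Theta\times[0,1]$. The set $\mathcal U$ is convex and subanalytic. The target is $\mathcal G(t)=\mathcal K(\boldsymbol g(\theta,t))$, where $\mathcal K$ is a Lipschitz map from $\mathbb R^m$ to nonempty convex compact sets and has a subanalytic graph.
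\end{enumerate}
For example, the target may be the image of a fixed polytope or ellipsoid under an affine map that depends analytically on time. One common scaling gives RS for all members of the family. Under RA, the constants in $O(\cdot)$ may depend on the family, but not on $\theta$ or $\varepsilon$.

The third restriction is needed only for counting bit operations.
\begin{enumerate}
\item[RD] (description of size $\sigma$) The target is $\mathcal G(t)=\mathcal K(\boldsymbol g(t))$. The graphs of $h_{\mathcal U}$ and of $(\mathbf z,\mathbf p)\mapsto h_{\mathcal K(\mathbf z)}(\mathbf p)$ are given by quantifier-free semialgebraic formulas of size at most $\sigma$. The numbers $n$, $m$, $\|\boldsymbol A(t)\|$ are at most $\sigma$. The norms of $\mathbf s_0$, $\boldsymbol g(t)$ and of the points of $\mathcal U$ and $\mathcal K(\mathbf 0)$, and the Lipschitz constant of $\mathcal K$, are at most $2^\sigma$. For each $k\ge1$, an oracle supplies rational polynomials of size at most $\sigma k^3$ that approximate $\boldsymbol A$, $\boldsymbol g$, $\mathbf s_0$ within $2^{-k}$ on $[0,1]$.
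\end{enumerate}
No oracle is needed for rational polynomial data. If RA holds and $\mathcal U$, $\mathcal K$ are semialgebraic over $\mathbb Q$, then all members have descriptions of one common size. Indeed, the formulas come from quantifier elimination, and Chebyshev series of analytic functions converge geometrically.

\section{Geometric view}\label{sec:geom}

\subsection{Distance estimates}

Define
\[
\varphi(t,\mathbf p)=\min_{\mathbf s\in\mathcal P(t)}\mathbf p\mathbf s,\qquad \psi(t,\mathbf p)=\varphi(t,\mathbf p)-\tfrac12\|\mathbf p\|^2,\qquad w(t)=\tfrac12\rho(t)^2 .
\]
The vector $\mathbf p$ strictly separates $\mathcal R(t)$ from $\mathcal G(t)$ when $\varphi(t,\mathbf p)>0$. For unit $\mathbf p$, the value $\varphi$ is the estimate $\rho_{\rm lower}$ of \citet{BM2024}. The variation of constants formula gives
\begin{equation}\label{eq:psi}
\psi(t,\mathbf p)=-h_{\mathcal G(t)}(-\mathbf p)-\mathbf p\boldsymbol\Phi(t,0)\mathbf s_0-\tfrac12\|\mathbf p\|^2-t\int_0^1h_{\mathcal U}\big(\mathbf p\boldsymbol\Phi(t,t\tau)\big)\,\mathrm d\tau .
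\end{equation}
Let $\boldsymbol d(t)\in\mathcal B^*$ be the transpose of the point of $\mathcal P(t)$ nearest to the origin.

\begin{lem}\label{lem:basic}
Let RS hold. The function $\psi(t,\cdot)$ is $1$-strongly concave and is $3$-Lipschitz on $2\mathcal B^*$. Its maximum is $w(t)$ and is attained at $\boldsymbol d(t)$. Moreover,
\begin{equation}\label{eq:const}
\psi(t,\boldsymbol d(t_0))\ge w(t_0)-\rho(t_0)|t-t_0|\ge w(t)-2|t-t_0|.
\end{equation}
\end{lem}
\begin{pf}
The function $\varphi(t,\cdot)$ is concave and $1$-Lipschitz. We have $\varphi(t,\mathbf p)\le\mathbf p\boldsymbol d(t)^\top\le\frac12\|\mathbf p\|^2+w(t)$. Equality holds at $\mathbf p=\boldsymbol d(t)$, because $\boldsymbol d(t)\mathbf s\ge\rho(t)^2$ on $\mathcal P(t)$. Finally, $\varphi(\cdot,\mathbf p)$ is $\|\mathbf p\|$-Lipschitz, $\rho\le1$, and $w$ is $1$-Lipschitz. This gives \eqref{eq:const}.
\end{pf}

\subsection{Polynomial support vectors}

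Let $N_J$ be the least number of intervals in a dyadic partition of $[0,1]$ such that each interval carries a polynomial $\boldsymbol p$ of degree at most $J$ with
\begin{equation}\label{eq:near}
\psi(t,\boldsymbol p(t))\ge w(t)-\eta
\end{equation}
on that interval. By \eqref{eq:const}, $N_J$ is finite. We shall prove that $N_J=O(J)$ under RA. The first step removes the logarithms that arise from the integral in \eqref{eq:psi}.

\begin{lem}\label{lem:cover}
Let RS and RA hold. There is a subanalytic family $\boldsymbol q_\lambda:[0,1]\to\mathcal B^*$ with the following property. For all $\theta$ and $J$, one can cut $[0,1]$ at $O(J)$ points into open intervals, on each of which some $\boldsymbol q_\lambda$ satisfies
\begin{equation}\label{eq:half}
\psi(t,\boldsymbol q_\lambda(t))\ge w(t)-\eta/2 .
\end{equation}
\end{lem}
\begin{pf}
Regard $\psi$ as a function of $x=(\theta,t,\mathbf p)\in X=\Theta\times[0,1]\times\mathcal B^*$. The transition matrix is analytic in all its arguments. So the terms and the integrand in \eqref{eq:psi} are subanalytic and Lipschitz. Let $\Lambda\ge1$ be a Lipschitz constant of $\psi$. By F2,
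\[
\psi(x)=Q\big(\alpha(x),\log\beta_1(x),\dots,\log\beta_l(x)\big),
\]
where $Q$ is a polynomial, the map $\alpha$ is subanalytic, and the $\beta_i$ are positive and subanalytic. In particular, $\psi$ and $w$ are definable.

\emph{Bounding the logarithms.} Put $X_M=\{x\in X: M^{-1}\le\beta_i(x)\le M\text{ for all }i\}$. Let $M(\delta)$ be the infimum of those $M\ge1$ for which every point of $X$ is within $\delta$ of a point of $X_M$. It is finite, since a finite $\delta$-net of $X$ lies in some $X_M$. It is also non-increasing and subanalytic. By F1, $M(\delta)<\delta^{-C}$ on $(0,1/2]$ for some $C$. Take $\delta=\eta/(4\Lambda+2)$ and $M=\delta^{-C}$, so that $\log M=O(J)$.

Let $E(\theta,t,\delta)$ be the set of $(\theta',t',\mathbf p)\in X$ with $\|(\theta',t')-(\theta,t)\|\le\delta$. Some point of $X_M$ is within $\delta$ of $(\theta,t,\boldsymbol d(t))$. Hence we may choose
\[
\xi(t)\in X_M\cap E(\theta,t,\delta),\qquad \psi(\xi(t))\ge w(t)-\Lambda\delta,
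\]
definably in $(t,\theta,\delta,M)$. By F1, $O(1)$ points cut $[0,1]$ into intervals on which all $\beta_i(\xi(t))$ are monotone. These functions take values in $[M^{-1},M]$. After $O(J)$ further cuts, each open interval has a vector $a$ with positive entries such that $\xi(t)$ stays in
\[
Y_a=\{x\in X: a_i\le\beta_i(x)\le2a_i\text{ for all }i\}.
\]

\emph{The family.} For arbitrary $a\in(0,\infty)^l$ and $b\in\mathbb R^l$, define on $Y_a$
\[
\psi_{a,b}(x)=Q\Big(\alpha(x),\,b_1+\log\frac{\beta_1(x)}{a_1},\dots,\,b_l+\log\frac{\beta_l(x)}{a_l}\Big).
\]
Only the restriction of $\log$ to $[1,2]$ occurs here, so this function is subanalytic in $(x,a,b)$. For $\lambda=(\theta,\delta,a,b)$ and $t\in[0,1]$, choose subanalytically a point of $Y_a\cap E(\theta,t,\delta)$ at which $\psi_{a,b}$ is within $\delta$ of its supremum over this set. Let $\boldsymbol q_\lambda(t)$ be the $\mathbf p$-component of that point. Put $\boldsymbol q_\lambda(t)=\mathbf 0$ if the set is empty or the supremum is infinite.

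On one of the intervals found above, use its vector $a$ and $b_i=\log a_i$. Then $\psi_{a,b}=\psi$ on $Y_a$, and $\xi(t)$ belongs to the set over which we maximize. So $\psi\ge w(t)-(\Lambda+1)\delta$ at the chosen point. Moving its first two components back to $(\theta,t)$ loses at most $\Lambda\delta$. Since $(2\Lambda+1)\delta=\eta/2$, we obtain \eqref{eq:half}.
\end{pf}

Grading a mesh towards each of these $O(J)$ points would give $O(J^2)$ polynomial pieces. A second use of o-minimality shows that $O(J)$ pieces suffice.

\begin{thm}\label{thm:pieces}
Let RS and RA hold. For all $\theta$ and $J$ there is a partition of $[0,1]$ into $O(J)$ dyadic intervals $I$, with polynomials $\boldsymbol p_I$ of degree at most $J$, such that $\boldsymbol p_I$ satisfies \eqref{eq:near} at all $t\in[0,1]$ with $|t-t_I|\le|I|$, and
\begin{equation}\label{eq:growth}
\|\boldsymbol p_I(t)\|\le2\max\{1,|t-t_I|/|I|\}^J,\qquad t\in\mathbb R.
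\end{equation}
In particular, $N_J=O(J)$.
\end{thm}
\begin{pf}
Take the family of Lemma~\ref{lem:cover}, with $K$ and $Z_\lambda$ from Lemma~\ref{lem:suban}. Call an open interval in $[0,1]$ \emph{good} if, for some $\lambda$, it avoids $Z_\lambda$ and \eqref{eq:half} holds on it. Subintervals of good intervals are good. The two lemmas give a set $Z\supset\{0,1\}$ of $O(J)$ points whose gaps are all good. Define
\[
r(t)=\sup\big(\{\eta\}\cup\{\varrho>0:(t-\varrho,t+\varrho)\text{ is good}\}\big)\in[\eta,1/2].
\]
This function is $1$-Lipschitz in $t$ and definable in $(t,\theta,\eta)$. We claim that
\begin{equation}\label{eq:int}
\int_0^1\frac{\mathrm dt}{r(t)}=O(J).
\end{equation}
By F1, $O(1)$ points cut $[0,1]$ into intervals on which $r$ is $C^1$ and one of $r'>1/2$, $r'<-1/2$, $|r'|\le1/2$ holds throughout. An interval of the first two types contributes at most $2|\int r'/r|\le2\log(1/\eta)=O(J)$. Cut the intervals of the third type at the points of $Z$. Each of the resulting $O(J)$ intervals $L$ is good, so $r(t_L)\ge|L|/2$. Since $|r'|\le1/2$, we get $r\ge|L|/4$ on $L$, and $L$ contributes at most $4$. This proves \eqref{eq:int}.

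Starting from $[0,1]$, bisect every interval $I$ with $|I|>r(t_I)/(64K)$. The process is finite because $r\ge\eta$. The parent of a final interval $I$ was bisected, so $r\le128K|I|+|I|\le129K|I|$ on $I$. Thus $I$ contributes at least $1/(129K)$ to \eqref{eq:int}, and there are $O(J)$ final intervals.

Let $I$ be final. If $r(t_I)=\eta$, then $|I|\le\eta/64$, and the constant $\boldsymbol p_I=\boldsymbol d(t_I)$ works by \eqref{eq:const}. Otherwise $(t_I-\varrho,t_I+\varrho)$ is good for $\varrho=r(t_I)/2$, and $|I|\le\varrho/(32K)$. The corresponding $\boldsymbol q_\lambda$ is $K$-regular on this interval. Let $\boldsymbol p_I$ be its Taylor polynomial of degree $J$ at $t_I$. By \eqref{eq:reg}, the $k$-th coefficient has norm at most $(32|I|)^{-k}$, which gives \eqref{eq:growth}. For $|t-t_I|\le|I|$, the remainder is at most $(2K|I|/\varrho)^{J+1}\le16^{-J-1}$. By Lemma~\ref{lem:basic}, replacing $\boldsymbol q_\lambda$ by $\boldsymbol p_I$ in \eqref{eq:half} loses at most $3\cdot16^{-J-1}\le\eta/2$.
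\end{pf}

\subsection{Time boosting}

Separation is unaffected when the support vector is multiplied by a positive number. This lets us glue the pieces with rational weights and then clear the denominator.

\begin{thm}\label{thm:degree}
Let RS and RA hold. For all $\theta$ and $\varepsilon$ there is a polynomial $\boldsymbol p$ of degree $O(\log^2(1/\varepsilon))$ such that $\varphi(t,\boldsymbol p(t))>0$ at every $t\in[0,1]$ with $\rho(t)\ge\varepsilon$. There is a family satisfying RS and RA, with $n=3$, $\boldsymbol A=\mathbf 0$ and a point target moving on a cubic curve, for which degree $\Omega(\log^2(1/\varepsilon))$ is necessary.
\end{thm}
\begin{pf}
Take the $N=O(J)$ intervals of Theorem~\ref{thm:pieces} and an integer $k\ge J$. Put
\[
u_I=\frac{2(t-t_I)}{|I|},\qquad \omega_I=\frac1{1+u_I^{2k}},\qquad \boldsymbol q=\sum_I\omega_I\boldsymbol p_I .
\]
Suppose $\rho(t)\ge\varepsilon$. If $|u_I|\le2$, then $\varphi(t,\boldsymbol p_I(t))\ge\varepsilon^2/2-\eta\ge\varepsilon^2/4$. For at least one $I$ we have $|u_I|\le1$, hence $\omega_I\ge1/2$. If $|u_I|>2$, then \eqref{eq:growth} gives $\omega_I\|\boldsymbol p_I(t)\|\le2\cdot4^{-k}$. The function $\varphi(t,\cdot)$ is superadditive, positively homogeneous and at least $-\|\cdot\|$. Therefore
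\[
\varphi(t,\boldsymbol q(t))\ge\varepsilon^2/8-2N4^{-k},
\]
which is positive for a suitable $k=O(J)$. The polynomial $\boldsymbol p=\boldsymbol q\prod_I(1+u_I^{2k})$ has degree at most $2kN+J=O(J^2)$.

For the lower bound, write $x_+=\max\{x,0\}$ and $f(x,z)=\frac12(z+x)_+^2+\frac12(z-x)_+^2$. This function is convex. At $(x,0)$ it has value $x^2/2$ and gradient $(x,|x|)$, and everywhere $f(x,z)\le x^2/2+|x|z+z^2$. Take $\boldsymbol A=\mathbf 0$, $\mathbf s_0=\mathbf 0$, $\theta\in[0,1]$ and
\begin{gather*}
\mathcal U=\{(x,z,y)^\top:|x|\le1,\ |z|\le1,\ f(x,z)\le y\le3\},\\
\mathcal G(t)=\{(t\tau,\,0,\,t\tau^2/2-\theta)^\top\},\qquad \tau=t-3/4 .
\end{gather*}
The scaling that ensures RS affects only constants. Here $\mathcal R(t)=t\,\mathcal U$. The support vector $(\tau,|\tau|,-1)$ shows that $\rho\ge\theta/2$ on $[0,1]$. Let $\theta=2\varepsilon$, and let $\boldsymbol p=(p_1,p_2,p_3)$ of degree at most $d$ separate strictly on $[1/2,1]$. Testing it against the points $t(\tau,z,\tau^2/2+|\tau|z+z^2)^\top\in\mathcal R(t)$ gives
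\[
-p_2tz-p_3(\theta+t|\tau|z+tz^2)>0,\qquad |z|\le1 .
\]
The choice $z=0$ shows that $p_3<0$. The choices $z=\pm\sqrt\theta$ then give
\[
\big|{-p_2/p_3}-|\tau|\big|<3\sqrt\theta,\qquad |\tau|\le1/4 .
\]
By \citet{Newman1964}, a rational function of degree at most $d$, where $d\ge5$, approximates $|x|$ on $[-1,1]$ with error at least $\frac12e^{-9\sqrt d}$. Hence $d=\Omega(\log^2(1/\varepsilon))$.
\end{pf}

\begin{rem}
Let RS and RA hold and $T^*\le1$. Define the boosting time of a polynomial by $F[\boldsymbol p]=\min\{t\ge0:\varphi(t,\boldsymbol p(t))\le0\}$. It is quasi-concave in the coefficients. By Theorem~\ref{thm:degree}, for some $d=O(\log^2(1/\varepsilon))$,
\[
\min\{t:\rho(t)\le\varepsilon\}\le\sup_{\deg\boldsymbol p\le d}F[\boldsymbol p]\le T^* .
\]
This is a version of Neustadt's principle for moving targets.
\end{rem}

\section{Algorithm of computing the distance on an interval}\label{sec:dist}

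For a dyadic interval $I$ and a polynomial $\boldsymbol p$, put
\[
\Psi_I(\boldsymbol p)=\min_{t\in I}\psi(t,\boldsymbol p(t)),\qquad V(I)=\max_{\deg\boldsymbol p\le J}\Psi_I(\boldsymbol p).
\]
Lemma~\ref{lem:basic} gives $V(I)\le\min_Iw$. A \emph{test} of $I$ is the computation of a number $\hat V(I)$ with $|\hat V(I)-V(I)|\le\eta$.

The function $\Psi_I$ is concave in the $n(J+1)$ coefficients of $\boldsymbol p$ in the Chebyshev basis of $I$. We have $\Psi_I(\mathbf 0)=0$, and $\Psi_I(\boldsymbol p)\ge0$ forces $\|\boldsymbol p(t)\|\le2$ on $I$. So the maximum is attained, with all coefficients in $[-4,4]$. By F5, a test reduces to polynomially many evaluations of $\Psi_I$.

Under RS alone, $\Psi_I(\boldsymbol p)$ is the minimum of a function of $t$ with a known Lipschitz constant. It can be found to any accuracy from finitely many values of the contact functions of $\mathcal R$ and $\mathcal G$. Under RD there is a much faster way.

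\begin{lem}\label{lem:test}
Let RS and RD hold. A test of an interval of level at most $J$ takes $(\sigma+J)^{O(1)}$ bit operations, with an absolute exponent.
\end{lem}
\begin{pf}
By F5, it suffices to evaluate $\Psi_I(\boldsymbol p)$ within $2^{-k}$ in time polynomial in $\sigma$, $J$, $k$ and the size of $\boldsymbol p$. Below, ``polynomial'' refers to these quantities.

Obtain $2^{-j}$-approximations $\tilde{\boldsymbol A}$, $\tilde{\boldsymbol g}$, $\tilde{\mathbf s}_0$ from the oracle. The transition matrices of $\boldsymbol A$ and $\tilde{\boldsymbol A}$ differ by at most $2^{-j}e^{\sigma+1}$. Let $\tilde{\boldsymbol\Phi}$ be the $j$-th Picard iterate for $\tilde{\boldsymbol A}$. It differs from the latter matrix by at most
\[
\sum_{i>j}\frac{(\sigma+1)^i}{i!}\le2^{-j}e^{2\sigma+2}.
\]
Its entries are rational polynomials in two variables, computable in time $(\sigma+j)^{O(1)}$. Substituting $\tilde{\boldsymbol\Phi}$, $\tilde{\boldsymbol g}$, $\tilde{\mathbf s}_0$ in \eqref{eq:psi} changes $\psi$ by at most $2^{O(\sigma)-j}\|\mathbf p\|$. So a polynomially large $j$ makes the change at most $2^{-k-1}$ along $\boldsymbol p$.

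After this substitution, and with $\mathbf p=\boldsymbol p(t)$, formula \eqref{eq:psi} becomes $\int_0^1f(t,\tau)\,\mathrm d\tau$. The function $f$ is bounded and Lipschitz, with constants whose logarithms are polynomial. To describe its graph, insert polynomials in $(t,\tau)$ into the two formulas of RD and quantify over the two values of the support functions. The result has polynomial size and \emph{five variables, whatever the dimension $n$}. Eliminate the quantifiers by F4, rescale $I$ and $f$, and apply Lemma~\ref{lem:planar} of the Appendix.
\end{pf}

\section{Algorithm of computing the optimal control}\label{sec:alg}

Algorithm~\ref{alg:P} sweeps the horizon from left to right. It passes over an interval once a polynomial support vector certifies separation on it, and otherwise bisects the interval. The acceptance threshold grows with the level. As a result, a rejection caused by a small distance, rather than by poor approximation, leads directly to termination.

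\begin{algorithm}
\caption{Polynomial boosting algorithm}\label{alg:P}
\textbf{Input:} $\varepsilon$\qquad\textbf{Require:} RS
\begin{algorithmic}[1]
\State $J\gets\log_2(8/\varepsilon)$, $\eta\gets8^{-J}$; push $[0,1]$ onto an empty stack
\While{the stack is not empty}
  \State pop an interval $I$ and let $j$ be its level
  \If{$\hat V(I)\ge(4j+2)\eta$} accept $I$
  \ElsIf{$j=J$} reject $I$ and \Return $t_\varepsilon=\min I$
  \Else{} reject $I$; push its right half, then its left half
  \EndIf
\EndWhile
\State \Return ``$T^*>1$''
\end{algorithmic}
\end{algorithm}

Without normality, the maximum condition may not determine a control. We use the Euclidean projection $\pi_{\mathcal U}$ onto a convex $\mathcal U$ instead.

\begin{lem}\label{lem:control}
Let RS and RD hold, let $\mathcal U$ be convex, and let $t\in[0,1]$ be a multiple of $2^{-J}$ with $\rho(t)\le\varepsilon/2$. One can compute a rational $\mathbf p$ such that the admissible control
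\begin{equation}\label{eq:control}
\boldsymbol u(\tau)=\pi_{\mathcal U}\big((\mathbf p\boldsymbol\Phi(t,\tau))^\top\big)
\end{equation}
brings the state within $\varepsilon$ of $\mathcal G(t)$ at time $t$. This takes $C(\sigma)J^{O(1)}$ bit operations, with an absolute exponent.
\end{lem}
\begin{pf}
Put $b=2^\sigma$, $\mu=(\varepsilon/4b)^2$ and $h_\mu(\mathbf q)=\max_{\mathbf u\in\mathcal U}(\mathbf q\mathbf u-\frac\mu2\|\mathbf u\|^2)$. The gradient of $h_\mu$ is $\pi_{\mathcal U}(\mathbf q^\top/\mu)$. Let $\psi_\mu$ be $\psi(t,\cdot)$ with $h_{\mathcal U}$ replaced by $h_\mu$ in \eqref{eq:psi}. It is $1$-strongly concave, and $0\le\psi_\mu-\psi(t,\cdot)\le\mu b^2/2$.

Its maximizer $\mathbf q_*$ therefore satisfies $\psi(t,\mathbf q_*)\ge w(t)-\mu b^2/2$. Strong concavity gives $\|\mathbf q_*-\boldsymbol d(t)\|\le b\sqrt\mu=\varepsilon/4$, so $\|\mathbf q_*\|\le3\varepsilon/4$.

Let $\boldsymbol e(\mathbf q)$ be the state at time $t$ under \eqref{eq:control} with $\mathbf p=\mathbf q/\mu$. The optimality condition for $\psi_\mu$ reads $\boldsymbol e(\mathbf q_*)+\mathbf q_*^\top\in\mathcal G(t)$. The map $\boldsymbol e$ is Lipschitz with constant $e^{2\sigma}/\mu$. So it is enough to find $\mathbf q_*$ within $\varepsilon\mu e^{-2\sigma}/4$. By strong concavity, this requires maximizing $\psi_\mu$ to $O(\sigma+J)$ digits.

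A formula for $h_1$ is found by one quantifier elimination, whose cost depends only on $\sigma$. Since $h_\mu(\mathbf q)=\mu h_1(\mathbf q/\mu)$, we can evaluate $\psi_\mu$ as in Lemma~\ref{lem:test} and apply F5.
\end{pf}

\begin{thm}\label{thm:main}
Let RS hold.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:P} solves the problem with accuracy $\varepsilon$ after fewer than $16/\varepsilon$ tests. If $T^*\le1$, it returns a time $t_\varepsilon$, and $t_\varepsilon\to T^*$ as $\varepsilon\to0$.
\item[(b)] The number of tests is at most $2(N_J+J)+1$.
\item[(c)] Under RA, the number of tests is at most $C\log(1/\varepsilon)$. Suppose in addition that the members of the family are given as in RD with a common $\sigma$. Then the answer, together with a vector defining a control \eqref{eq:control} that ends within $\varepsilon$ of $\mathcal G(t_\varepsilon)$ if a time is returned, is computed in at most $C\log^c(1/\varepsilon)$ bit operations. Here $c$ is an absolute constant, and $C$ depends only on the family and $\sigma$.
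\end{enumerate}
\end{thm}
\begin{pf}
(a) There are fewer than $2^{J+1}=16/\varepsilon$ dyadic intervals of level at most $J$. If an interval $I$ of level $j$ is accepted, then
\begin{equation}\label{eq:acc}
\min_Iw\ge V(I)\ge(4j+1)\eta>0 .
\end{equation}
The report $T^*>1$ is made only when accepted intervals cover $[0,1]$, so it is correct. If a time $t_\varepsilon>0$ is returned, accepted intervals cover $[0,t_\varepsilon]$, and so $t_\varepsilon<T^*$.

The last interval $I$ has level $J$ and is rejected. Hence
\[
V(I)<(4J+3)8^{-J}\le4\cdot4^{-J}=\varepsilon^2/16 .
\]
On the other hand, $|I|=\varepsilon/8$, and \eqref{eq:const} gives $V(I)\ge\rho(t_\varepsilon)\big(\rho(t_\varepsilon)/2-\varepsilon/8\big)$. These two bounds imply $\rho(t_\varepsilon)\le\varepsilon/2$.

Let $T^*\le1$. For each $t<T^*$, the continuous function $\rho$ has a positive minimum on $[0,t]$. Thus $t<t_\varepsilon\le T^*$ for all small $\varepsilon$.

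(b) Fix a partition with $N_J$ members as in \eqref{eq:near}. Exactly $N_J-1$ dyadic intervals strictly contain a member. Every other dyadic interval is contained in a member.

Suppose that such an interval $I$, of level $j$, is rejected. By \eqref{eq:near},
\[
\min_Iw\le V(I)+\eta<(4j+4)\eta .
\]
By \eqref{eq:acc}, no interval of a higher level that contains the minimizer can be accepted. So accepted intervals never cover $I$, and the algorithm stops before leaving $I$. This can happen for at most one interval of each level $0,\dots,J$.

In total, at most $N_J+J$ intervals are rejected. Every tested interval except $[0,1]$ is a half of a rejected one, which proves (b).

(c) Theorem~\ref{thm:pieces} and (b) give $O(J)$ tests. Lemmas~\ref{lem:test} and~\ref{lem:control} give the bit bound.
\end{pf}

\begin{rem}
Under the hypotheses of \citet{BM2024}, with $0<T^*\le1$, their form of output is recovered as follows. We have $0<\rho(t_\varepsilon)\le\varepsilon/2$. One call of their distance algorithm $\mathbf{GJK}^*$ with $\alpha=1$ at time $t_\varepsilon$ gives a unit separating vector whose contact points are at most $\varepsilon$ apart. By continuity, every limit point $\mathbf p$ of these vectors as $\varepsilon\to0$ satisfies $\varphi(T^*,\mathbf p)\ge0$. So the vectors converge whenever the separating direction at $T^*$ is unique.

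Uniqueness is asserted in that paper, but it can fail. For $\dot s_1=s_2$, $\dot s_2=-s_2+u$, $|u|\le1$, $\mathbf s_0=\mathbf 0$, let the target be the point reached at time $1$ with $u\equiv1$. Then $T^*=1$, and every unit $\mathbf p$ with nonnegative entries separates.
\end{rem}

Uniformity in Theorem~\ref{thm:main}(c) also lets us treat motions of finite smoothness.

\begin{cor}\label{cor:smooth}
Fix a plant and a map $\mathcal K$ as in RA and RD, an integer $r\ge1$, and $b>0$. Let $\mathcal G(t)=\mathcal K(\boldsymbol g(t))$, where $\boldsymbol g\in C^r[0,1]$ has $\|\boldsymbol g^{(i)}\|\le b$ for $0\le i\le r$ and is given by an oracle for its values. Then the problem can be solved with accuracy $\varepsilon$ using $O(\varepsilon^{-1/r})$ values of $\boldsymbol g$ and $O(\varepsilon^{-1/r}\log^c(1/\varepsilon))$ bit operations. For some such plant, $\mathcal K$ and $b$, every deterministic algorithm needs $\Omega(\varepsilon^{-1/r})$ values in the worst case.
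\end{cor}
\begin{pf}
Divide $[0,1]$ into $O(\varepsilon^{-1/r})$ equal dyadic intervals $I$. On each, let $\boldsymbol g_I$ interpolate $\boldsymbol g$ at $r$ equidistant nodes, using $O(J)$ digits. With suitable constants, the target $\mathcal G_I(t)=\mathcal K(\boldsymbol g_I(t))+\frac\varepsilon4\mathcal B$ satisfies
\[
\mathcal G(t)\subset\mathcal G_I(t)\subset\mathcal G(t)+\tfrac\varepsilon2\mathcal B,\qquad t\in I .
\]
The divided differences of $\boldsymbol g$ are bounded, so the coefficients of all $\boldsymbol g_I$ lie in a fixed box. Take these coefficients and the radius of the ball as parameters. Then all $\mathcal G_I$ belong to one family that satisfies RA, RD and, after a common scaling, RS.

Process the intervals from left to right until a time is returned. For each, run Algorithm~\ref{alg:P} for $\mathcal G_I$ with $I$ as the initial interval, and with the accuracy reduced by a constant factor so that it is at most $\min\{\varepsilon/2,|I|\}$. The proof of Theorem~\ref{thm:main} applies unchanged to this initial interval. The two inclusions show that the answer is valid for $\mathcal G$.

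The lower bound is the standard bump argument. Take $\dot s=u$, $|u|\le1$, $s_0=0$, $b=2$ and the point target $g(t)=t+2\varepsilon$. Then $\rho\equiv2\varepsilon$, so the only valid answer is $T^*>1$. Suppose fewer than $\kappa\varepsilon^{-1/r}$ values are read, with $\kappa=\kappa(r)$ small. Then a smooth bump of height $2\varepsilon$, whose first $r$ derivatives are bounded by $1$, fits between the queried points. Subtracting it from $g$ changes no queried value and makes $T^*\le1$.
\end{pf}

\section{Examples}\label{sec:ex}

\subsection{A grazing target}

Let $n=2$, $\boldsymbol A=\mathbf 0$, $\mathbf s_0=\mathbf 0$, $\mathcal U=\mathcal B$ and
\[
\mathcal G(t)=\big\{(t+\theta(1-t))(\cos t,\sin t)^\top\big\},\qquad \theta\in[0,1].
\]
The plant is normal. We have $\rho(t)=\theta(1-t)$ on $[0,1]$, and $T^*=1$ for $\theta>0$. Take $\theta=4\varepsilon$ with $\varepsilon$ small. Then $\rho>\varepsilon$ on $[0,1/2]$, so every algorithm must pass this interval.

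The semi-analytical algorithm advances by at most $\rho(t)\le4\varepsilon$ per iteration, so it makes at least $1/(8\varepsilon)$ iterations.

In the Neustadt--Eaton and Barr--Gilbert algorithms, the support vector $(\cos\alpha,\sin\alpha)$ is constant during a boosting step, because $\boldsymbol A=\mathbf 0$. It separates at $t\in[1/4,1/2]$ only if $\cos(t-\alpha)\ge t/(t+\theta)\ge1-16\varepsilon$. A step therefore covers $O(\sqrt\varepsilon)$ of this interval. These algorithms make $\Omega(\varepsilon^{-1/2})$ iterations, even with exact distances and boosting times.

After scaling, the family satisfies RS, RA and RD. Algorithm~\ref{alg:P} makes $O(\log(1/\varepsilon))$ tests for every $\theta$.

\subsection{Isotropic rocket benchmark}

In the benchmark of \citet{BM2024}, $\boldsymbol A$ is a constant rational matrix, $\mathcal U$ is a planar unit disc, and the target is a point that depends affinely on time. The initial speed of the rocket and the position and velocity of the target range over a box. After scaling, RS, RA and RD hold on any fixed horizon. So Theorem~\ref{thm:main}(c) applies with one constant for all these parameters. No closed form for the contact function is used.

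\section{Conclusions}\label{sec:concl}

Polynomial support vectors preserve global convergence under a speed limit alone. For analytic families with subanalytic constraints, they reduce the number of boosting steps from a power of $1/\varepsilon$ to its logarithm, including at grazing contacts. For effectively described semialgebraic constraints, the bit cost is polylogarithmic with an exponent independent of the dimension, because the algebraic work in each test involves only a fixed number of variables.

The results have three limitations. The constant $C$ comes from o-minimality, and we do not estimate its dependence on the dimension or the horizon. We have not computed the exponent $c$, and the algorithm has not been implemented. Finally, the bounds concern the distance to the target and not $T^*-t_\varepsilon$, which cannot be controlled uniformly because $T^*$ is discontinuous in the data. Explicit constants for polyhedral control sets and a practical realization of the test are natural next steps.

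\appendix
\section{Auxiliary statements}

\begin{lem}\label{lem:schottky}
There is an absolute integer $K_0$ with the following property. Let $P(\tau,y)$ be a real polynomial of positive degree in $y$, and suppose that
\[
\Delta(\tau)=\operatorname{Res}_y(P,\partial_yP)\,P(\tau,2)\,P(\tau,-2)\not\equiv0 .
\]
Let $(a,b)$ contain no real part of a complex zero of $\Delta$. Then every continuous $f:(a,b)\to[-1,1]$ with $P(\tau,f(\tau))=0$ is $K_0$-regular.
\end{lem}
\begin{pf}
On the strip $a<\operatorname{Re}\tau<b$, the leading coefficient and the discriminant of $P$ do not vanish. So the roots of $P$ are distinct holomorphic functions there, and by continuity $f$ is one of them. It omits the values $\pm2$. By Schottky's theorem, a holomorphic function on a disc that omits $\pm2$ and has modulus at most $1$ at the center is bounded by an absolute constant on the concentric disc of half the radius. Apply this to the largest disc in the strip centered at $\tau\in(a,b)$, and use Cauchy's estimates.
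\end{pf}

\begin{lem}\label{lem:planar}
Let $f:[0,1]^2\to[-1,1]$ be $2^S$-Lipschitz, with its graph given by a quantifier-free semialgebraic formula of size at most $S$. Then the minimum of $\bar f(t)=\int_0^1f(t,\tau)\,\mathrm d\tau$ on $[0,1]$ can be computed within $2^{-k}$ in $(S+k)^{O(1)}$ bit operations.
\end{lem}
\begin{pf}
\emph{A graded mesh.} For an integer $\ell\ge2$, divide each interval $[2^{-i-1},2^{-i}]$, $1\le i<\ell$, and its mirror image in $1/2$, into $2K_0$ equal parts. These $O(\ell)$ parts cover $[2^{-\ell},1-2^{-\ell}]$. The length of each is at most its distance to $\{0,1\}$ divided by $2K_0$.

Transfer this mesh affinely to an interval $(a,b)$, and let $\chi$ be $K_0$-regular there. By \eqref{eq:reg}, interpolation at $\ell$ equidistant nodes approximates $\chi$ within $2^{-\ell}$ on each part. Integrating the interpolants gives $O(\ell^2)$ rational nodes $\xi_i$ and weights $\nu_i$, computable in polynomial time and independent of $\chi,a,b$, such that
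\begin{equation}\label{eq:quad}
\Big|\int_a^b\chi-(b-a)\sum_i\nu_i\,\chi\big(a+(b-a)\xi_i\big)\Big|\le3\cdot2^{-\ell}(b-a).
\end{equation}

\emph{Integration.} The graph of $f$ has empty interior, so the product of the nonzero polynomials in its formula vanishes on it. Take the square-free part of this product and remove any factors $y\pm2$. The result $P(t,\tau,y)$ still vanishes on the graph and has positive degree in $y$. The polynomial $\Delta(t,\tau)$ formed as in Lemma~\ref{lem:schottky} is nonzero. Let $D$ be its degree in $\tau$.

Exclude the finitely many $t$ for which $\Delta(t,\cdot)\equiv0$. For the other $t$, list in increasing order the distinct real parts in $(0,1)$ of the zeros of $\Delta(t,\cdot)$. Add a zero in front and pad with ones to obtain
\[
0=z_0(t)\le z_1(t)\le\dots\le z_{D+1}(t)=1 .
\]
A cylindrical decomposition in the $(t,\tau)$-plane gives formulas for all $z_j$ in polynomial time. Hence it also gives formulas for the functions
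\[
f_{ij}(t)=(z_{j+1}-z_j)\,f\big(t,\,z_j+(z_{j+1}-z_j)\xi_i\big)\in[-1,1].
\]
Take $\ell=k+3$. By Lemma~\ref{lem:schottky} and \eqref{eq:quad}, the sum $\tilde f=\sum_{i,j}\nu_if_{ij}$ is within $3\cdot2^{-\ell}<2^{-k-1}$ of $\bar f$ at all non-excluded $t$.

\emph{Minimization.} We never form a formula for the sum. Instead, we construct a polynomial as above for each $f_{ij}$ separately and apply Lemma~\ref{lem:schottky} in the variable $t$. Let $Z\subset[0,1]$ consist of $0$, $1$, the excluded points, the discontinuities of the $f_{ij}$, and the real parts of the zeros of the corresponding polynomials $\Delta$. This set of algebraic numbers is computed in polynomial time, and every $f_{ij}$ is $K_0$-regular on each of its gaps. So is $\tilde f/W$, where $W=1+\sum_{i,j}|\nu_i|$. Note that $\log W$ is polynomially bounded.

Take a second mesh parameter $\ell'$. Discard the gaps shorter than $4\cdot2^{-\ell'}$. Shrink the others by at most $2^{-\ell'}$ at each end, so that their endpoints become multiples of $2^{-\ell'}$. Put the graded mesh with parameter $\ell'$ on each of them. The parts of these meshes cover $[0,1]$ except for a set of length at most $4|Z|2^{-\ell'}$.

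On each part, interpolate $\tilde f$ from values of the $f_{ij}$ computed by F4. The Lagrange basis polynomials are bounded by $\ell'^{\,\ell'}$, so polynomially many digits give total interpolation error at most $2W2^{-\ell'}$. Minimize each interpolant within $2^{-\ell'}$ by F4, and return the least value. Since $\bar f$ is $2^S$-Lipschitz, the error is at most
\[
2^{-k-1}+\big(2W+1+2^{S+2}|Z|\big)2^{-\ell'} .
\]
A polynomially large $\ell'$ makes this at most $2^{-k}$.
\end{pf}

\end{document}
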